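# Safe Scheduling with Optimal Dwell Time for Linear-Rate Multi-Mode Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-rate multi-mode system has finitely many modes, in each of which every variable converges exponentially to a target of its own. Wojtczak showed how to decide in polynomial time whether such a system can be kept in a box with a positive dwell time, provided that it starts in the interior. We remove this proviso, give a second exact criterion for non-Zeno controllers, and then optimise the dwell time. Whenever the optimum $D^*$ is positive and finite, we construct in polynomial space a safe, ultimately periodic controller with dwell time at least $(1-\varepsilon)D^*$, for $\varepsilon$ given in binary. Approximating $D^*$ within a factor $2^{n^c}$ is PSPACE-hard for every $c<1$, where $n$ is the input size. Finally, we show that it is undecidable whether $D^*\ge1$, even for a fixed number of modes and variables. This settles a problem left open by Wojtczak.

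## 1 Introduction

The peak energy demand of a building can be lowered by letting its heating and cooling units take turns. Such a schedule has to keep each zone within its comfort range. It also has to leave the units enough time between switches, because rapid cycling wears them out. The shortest time between two switches is the *dwell time* of the schedule.

Wojtczak [11] introduced linear-rate multi-mode systems (MMS) to study this task, generalising a model of Nghiem et al. [9]. His main result [11, Theorems 1–3] applies to starting points in the interior of the safe box. It states that a safe controller with positive dwell time exists exactly when there is an *implementable* vector of mode frequencies, and that one can then be found in polynomial time. The dwell time obtained is not compared with the best possible one. That paper also shows that asking for dwell time at least 1 is PSPACE-hard. It leaves open whether this question is decidable, what happens on the boundary of the box, and whether the criterion remains necessary for all non-Zeno controllers. We answer these three questions.

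**Related work.** Alur, Trivedi and Wojtczak [2] solved safe schedulability for constant-rate systems. Our treatment of boundary points adapts their way of finding the modes that can ever be used. Alur et al. [1] treat bounded rates and, for finite sets of constant rates, compute the largest admissible clock period. Mousa, Schewe and Wojtczak [8] approximate optimal constant-rate schedules with switching costs in polynomial space, allowing a small violation of safety. Krishna et al. [6] prove reachability undecidable for constant-rate systems, using non-convex safe sets. Our safe set is always a box.

Finite abstractions of contracting switched systems are due to Girard, Pola and Tabuada [4]. Nilsson and Ozay [10] apply such abstractions to large collections of subsystems. We also use this technique. On its own it loses a margin of the safe set. We show that for MMS this loss can be traded for an arbitrarily small loss of dwell time.

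**Results.** Throughout, the variables are decoupled, the rates are positive, the data are rational and the modes are listed explicitly. Let $D^*$ be the largest dwell time of a safe controller.

In Section 3 we extend the main result of [11] to every starting point in the box, still in polynomial time. We also characterise the existence of a safe non-Zeno controller, which turns out to be a strictly weaker property.

In Section 4 we strengthen the conclusion from *some positive dwell time* to *dwell time at least $(1-\varepsilon)D^*$*, for $0<D^*<\infty$. The controller is exactly safe and ultimately periodic, and it is computed in polynomial space. Even a very rough approximation of $D^*$ is PSPACE-hard.

In Section 5 we show that $\varepsilon$ cannot be set to zero. Both $D^*\ge1$ and $D^*>1$ are undecidable, and there are systems in which no ultimately periodic controller is optimal. Three technical proofs are given in the appendix.

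## 2 Linear Multi-Mode Systems

Numbers are written in binary, and $\|\cdot\|$ is the maximum norm.

**Definition 1.** An MMS consists of a finite nonempty set $M$ of modes, variables $x_1,\dots,x_N$, and rationals $a_i^m>0$ and $b_i^m$. In mode $m$ the variables obey $\dot x_i=b_i^m-a_i^mx_i$. We call $a_i^m$ the *rate* and $b_i^m/a_i^m$ the *target* of $x_i$ in $m$.

An instance also gives a rational box $S$ with nonempty interior and a rational starting point $\bar x_0\in S$. After an affine change of each variable we may assume that $S=[0,1]^N$.

A *controller* is a sequence $\sigma=\langle(m_1,t_1),(m_2,t_2),\dots\rangle$ of timed actions, with modes $m_k$ and real delays $t_k>0$. All our controllers are *non-Zeno*, that is, $\sum_kt_k=\infty$. The dwell time is $t_{\min}(\sigma)=\inf_kt_k$. A controller is *feasible* if $t_{\min}(\sigma)>0$, *safe* if its trajectory from $\bar x_0$ stays in $S$, and a *lasso* if it is ultimately periodic.

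**Definition 2 (Optimal Dwell Time).** $D^*$ is the supremum of $t_{\min}(\sigma)$ over all safe controllers, or $0$ if there are none.

It is convenient to work with the $2N$ faces $x_i=0$ and $x_i=1$ of $S$. The signed distance $d_\varphi$ from a face $\varphi$ is $x_i$ or $1-x_i$, respectively. In mode $m$ it satisfies
$$\dot d_\varphi=\beta_\varphi^m-a_i^m d_\varphi, \tag{1}$$
where $\beta^m_\varphi$ is $b^m_i$ or $a_i^m-b_i^m$, respectively. Let $\alpha$ and $\Lambda$ be the smallest and largest rate. Let $\nu$ and $V$ be the smallest nonzero and the largest value of $|\beta_\varphi^m|$. Then $\Lambda\le2V$, and inside $S$ no variable moves faster than $V$.

We say that $m$ *threatens* $\varphi$ if $\beta_\varphi^m<0$. We use two simple facts.

**(F1)** An action that starts in $S$ is safe iff it ends with $d_\varphi\ge0$ for each face that it threatens. Indeed, solutions of (1) are monotone, and the other faces cannot be crossed.

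**(F2)** If some mode threatens no face, then $D^*=\infty$. Otherwise no safe controller stays in one mode for longer than $1/\nu$, so $D^*\le1/\nu$. In this case a positive $D^*$ is attained, because the safe controllers form a closed subset of the compact space $(M\times[D^*/2,1/\nu])^{\mathbb N}$.

*Example 1.* Take two variables and two modes, with all rates 1 and targets $(1,-1)$ and $(-1,1)$. Under every controller, $x_1+x_2$ decays as $e^{-t}$. A safe action of length at least $D$ needs one variable to start at $e^D-1$ or higher. Hence no feasible controller is safe. Nevertheless, Theorem 2 gives a safe non-Zeno controller from every interior point, using the two modes with equal frequency.

## 3 Safe Schedulability

A *frequency vector* is a probability distribution $f$ on $M$. Put $F_\varphi(f)=\sum_mf(m)\beta_\varphi^m$. As in [11], $f$ is *good* if $F_\varphi(f)\ge0$ for all faces. It is *implementable* if, in addition, $F_\varphi(f)=0$ implies that $\beta^m_\varphi=0$ for all $m$ in the support of $f$.

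We first find the modes that can be used from $\bar x_0$. Let $P$ be the set of faces containing $\bar x_0$. As long as some mode $m$ has $\beta_\varphi^m\ge0$ for all $\varphi\in P$, with at least one strict inequality, append $m$ to the *opening sequence* and remove from $P$ the faces with $\beta^m_\varphi>0$. This stops after at most $N$ steps. For the final set $P$, put
$$M_0=\{m:\beta^m_\varphi=0\text{ for all }\varphi\in P\}.$$
For an interior point $M_0=M$, and the statements below about feasible controllers are then those of [11].

**Theorem 1.** *If there is a safe controller from $\bar x_0\in S$, then some good vector is supported in $M_0$. If there is a feasible safe controller, then some implementable vector is supported in $M_0$.*

*Proof.* Every mode outside $M_0$ threatens a face of the final $P$, since otherwise the procedure would have continued. The point $\bar x_0$ lies on all these faces, and the modes of $M_0$ keep the state on them. By induction, a safe controller uses only $M_0$.

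Choose switching times $T_j\to\infty$ along which the fractions of time spent in the modes converge to a vector $f$. Integrating (1) gives
$$F_\varphi(f)=\lim_j\frac1{T_j}\int_0^{T_j}a(t)\,d_\varphi(t)\,dt\ge0,$$
where $a(t)$ is the current rate. So $f$ is good.

Suppose that all delays are at least $D>0$ and that $\beta_\varphi^m\ne0$. In mode $m$, the integral $\int_0^Da|d_\varphi|\,dt$ is a positive continuous function of the initial distance in $[0,1]$. It is therefore at least some $\gamma>0$. Disjoint intervals of length $D$ cover at least half of each action, so $F_\varphi(f)\ge\gamma f(m)/(2D)$. Hence $f$ is implementable. ∎

**Theorem 2.** *If a good vector $f$ is supported in $M_0$, then there is a safe controller from $\bar x_0$. If $f$ is implementable, then there is a safe lasso.*

*Proof.* We first run the opening sequence. We maintain that the state lies on the faces of the current $P$ and has distance at least $\rho$ from all other faces, for some rational $0<\rho\le1/2$. Use the next mode for time $t=\rho/(2V)$. Each variable moves by at most $\rho/2$. Since $\Lambda t\le1/2$, each face removed from $P$ ends at distance at least $\nu te^{-\Lambda t}\ge\nu\rho/(4V)$. So the action is safe, and the invariant holds with $\rho$ replaced by $\nu\rho/(4V)$. From now on $\rho$ denotes the final value.

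Call a face *inert* if $\beta_\varphi^m=0$ on the support of $f$. The faces of the final $P$ are inert. A *cycle of length $s$* uses each mode $m$ of the support once, for time $f(m)s$.

Suppose that $s\le1/\Lambda$ and that a cycle starts in $S$ with $d_\varphi\ge Vs$ for all non-inert faces. The cycle is safe, because speeds are at most $V$ and inert faces cannot be crossed. By (1), its final distance from a non-inert face is at least
$$d_\varphi+sF_\varphi(f)-\Lambda\big(sd_\varphi+\tfrac12Vs^2\big)\ \ge\ Vs+s\big(F_\varphi(f)-\tfrac32\Lambda Vs\big). \tag{2}$$

If $f$ is implementable, let $s>0$ be the least of $1/\Lambda$, $\rho/V$ and the numbers $F_\varphi(f)/(2\Lambda V)$ for non-inert $\varphi$. By (2), the cycle of length $s$ can be repeated forever.

If $f$ is only good, use cycles of lengths $s_j=1/(2\Lambda j)$ for $j=j_0,j_0+1,\dots$, where $j_0\ge3$ and $Vs_{j_0}\le\rho$. The right side of (2) is at least $Vs_j(1-\frac3{4j})\ge Vs_{j+1}$, so all these cycles are safe. Their total length is infinite. ∎

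**Algorithm 1.** Finds a safe controller from any $\bar x_0\in S$.

1. Compute the opening sequence and $M_0$, and put $R:=M_0$.
2. If no good vector is supported in $R$, return NO. If feasibility is not required, take such a vector as $f$ and go to step 5.
3. For each face $\varphi$, find a good vector $f_\varphi$ supported in $R$ that maximises $F_\varphi$.
4. If for some $\varphi$ we have $F_\varphi(f_\varphi)=0$ and $R$ contains modes with $\beta_\varphi^m\neq0$, delete these modes from $R$ and go to step 2. Otherwise let $f$ be the average of the vectors $f_\varphi$.
5. Return the controller that Theorem 2 builds from $f$.

**Theorem 3.** *For every $\bar x_0\in S$, Algorithm 1 decides in polynomial time whether a safe controller exists, and whether a feasible safe controller exists. If so, it returns a description of one.*

*Proof.* Step 4 never deletes a mode from the support of an implementable vector supported in $R$. So the answer NO is correct by Theorem 1. When step 4 deletes nothing, each face has either $F_\varphi(f)>0$ or $\beta^m_\varphi=0$ throughout $R$. Thus $f$ is implementable and Theorem 2 applies.

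There are at most $|M|+1$ iterations, each solving at most $2N+1$ linear programs. The vector $f$, the numbers $\rho$, $s$ and $j_0$, and the opening delays all have polynomial size. ∎

## 4 Schedulability with Near-Optimal Dwell Time

Let $\lambda\sigma$ be the controller $\sigma$ with all delays multiplied by $\lambda$. The key observation is that speeding up preserves safety and creates a margin exactly where (F1) needs one.

**Lemma 1.** *Let $\sigma$ be safe from $\bar x_0\in S$, with $t_{\min}(\sigma)\ge D>0$, and let $1/2\le\lambda<1$. Then $\lambda\sigma$ is safe from $\bar x_0$. Each of its actions ends at distance at least*
$$\mu=(1-\lambda)\,\alpha\nu\min(D,1/\Lambda)^2/12$$
*from every face that it threatens.*

*Proof.* Fix a face. Let $d(t)\ge0$ be the distance from it under $\sigma$, so that $\dot d=\beta(t)-a(t)d$. The distance $y(t)$ under $\lambda\sigma$ at time $\lambda t$ satisfies $\dot y=\lambda(\beta-ay)$. Define $z$ by
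$$\dot z=\lambda a(d-z),\qquad z(0)=d(0).$$
Then $z\ge0$. The function $\lambda d+(1-\lambda)z$ satisfies the same equation and initial condition as $y$. Hence $y=\lambda d+(1-\lambda)z\ge0$, which proves safety.

Suppose that an action of $\sigma$ with rate $a$ threatens the face and ends at time $T$. Put $D'=\min(D,1/\Lambda)$. During the action $\dot d\le-\nu$, so $d(T-s)\ge\nu s$ for $0\le s\le D'$. Therefore
$$z(T)\ge\int_0^{D'}\lambda ae^{-\lambda as}\,\nu s\,ds\ge\frac{\alpha\nu D'^2}{4e},$$
and $y(T)\ge\mu$. ∎

**Theorem 4.** *Given an MMS, a point $\bar x_0\in S$ with $0<D^*<\infty$, and a rational $\varepsilon\in(0,1)$ in binary, one can compute in polynomial working space a rational $\tilde D\in[(1-\varepsilon)D^*,D^*]$ and a safe lasso whose delays are rational and at least $\tilde D$.*

The lasso may be exponentially long. The cases $D^*=0$ and $D^*=\infty$ are recognised in polynomial time, by Theorem 3 and (F2).

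*Proof.* Put $\lambda=1-\varepsilon/2$. For a rational $D>0$ we describe a test that succeeds whenever $D\le D^*$, and whose success yields a safe lasso with dwell time at least $\lambda D$.

Let $\Phi_{m,t}$ be the map on states defined by the action $(m,t)$. For $t\ge\lambda D$ it is Lipschitz with constant $1-\kappa$, where $\kappa=\alpha\lambda D/(1+\alpha\lambda D)$. Take $\mu$ from Lemma 1 and put $h=1/\lceil10/(\kappa\mu)\rceil$. Fix a polynomial-time rational approximation $\tilde\Phi$ of $\Phi$ with error at most $h$.

Consider the graph whose vertices are $\bar x_0$ and the points of $S\cap h\mathbb Z^N$. It has an edge from $p$ to $p'$ labelled $(m,t)$ if

- $t\in\lambda D+(h/V)\{0,1,2,\dots\}$ and $t\le1/\nu$,
- $\|\tilde\Phi_{m,t}(p)-p'\|\le4h$, and
- $p'$ has distance at least $\mu/2$ from each face threatened by $m$.

The test succeeds if there is an infinite path from $\bar x_0$.

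Suppose that $D\le D^*$. Apply Lemma 1 to an optimal controller. Round the resulting states at switching times to the grid, keeping $\bar x_0$, and round the delays down to permitted values. The roundings of the source, the destination and the delay, and the use of $\tilde\Phi$, each contribute an error of at most $h$. Since also $\mu-h\ge\mu/2$, we obtain an infinite path.

Conversely, take an infinite path $p_0,p_1,\dots$ from $\bar x_0$, and let $z_0,z_1,\dots$ be the true states under its labels. Then
$$\|z_k-p_k\|\le(1-\kappa)\|z_{k-1}-p_{k-1}\|+5h,$$
so $\|z_k-p_k\|\le5h/\kappa\le\mu/2$. By (F1) and induction, the labels form a safe controller.

Vertices and labels have polynomial size, and edges are recognised in polynomial time. By Savitch's theorem we can decide in polynomial space whether an infinite path starts at a given vertex. Always following the first edge that leads to such a vertex produces a lasso. It can be printed using counters of polynomial size.

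Finally, let $D_0\le D^*$ be the dwell time of the lasso from Algorithm 1. Bisect $[D_0,1/\nu]$, keeping a lower end $L$ at which the test succeeds and an upper end $U\ge D^*$. After polynomially many tests $U-L\le\varepsilon D_0/2$. Then $\tilde D=\lambda L$ satisfies $D^*\ge\tilde D\ge\lambda^2D^*\ge(1-\varepsilon)D^*$. ∎

For the lower bounds we need to prescribe the order of the modes. As in the hardness proof of [11], the dwell time makes this possible. To *merge* a controller is to join consecutive actions that use the same mode.

**Lemma 2.** *Let $0<\delta\le T$ be rational. Let $G$ be a directed graph on $M$ without loops, with some modes marked initial. In polynomial time one can add $|M|$ variables, with initial values in $(0,1)$, such that the following hold.*

*(a) Every safe controller with $t_{\min}\ge\delta$, once merged, follows an infinite path of $G$ from an initial mode, and its delays are at most $3T$.*

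*(b) Every such path, with any delays in $[\delta,T]$, keeps the new variables safe.*

**Theorem 5.** *For every fixed $c<1$, approximating $D^*$ within a factor $2^{n^c}$ on instances of size $n$ is PSPACE-hard, even for interior starting points.*

Both proofs are in the appendix.

## 5 Schedulability with an Exact Dwell Time

**Theorem 6.** *From a Turing machine one can compute an MMS, with an interior starting point and with numbers of modes and variables independent of the machine, such that*

- *$D^*>1$ if the machine accepts the empty input,*
- *$D^*<1$ if it rejects, and*
- *$D^*=1$ if it does not halt. In this case no lasso attains $D^*$.*

**Corollary 1.** *The existence of a safe controller with dwell time at least 1 is $\Pi^0_1$-complete. The existence of one with dwell time greater than 1 is $\Sigma^0_1$-complete. The same holds for every positive rational threshold.*

*Proof.* By (F2), the two properties are $D^*\ge1$ and $D^*>1$. Theorems 3 and 4 make $D^*<1$ and $D^*>1$ semidecidable. Hardness follows from Theorem 6, applied to machines that never accept and that never reject, respectively. Other thresholds follow by rescaling time. ∎

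The proof of Theorem 6 stores numbers in the delays. Its arithmetic is exact if certain *check* actions last exactly $\ln2$. Safety bounds their length from above, but a rational dwell time cannot supply the matching lower bound. We therefore first simulate a computation with errors proportional to the shortfall of the checks. We then make that computation compare the dwell time with the series for $1/e$, so that every shortfall eventually violates safety.

### 5.1 Simulating polynomial programs

A *polynomial program* has a vector $v$ of registers and an input $s\in[-1,1]$. Each register has a range, which is a nondegenerate closed rational subinterval of $[-1,1]$. The *instructions* are the vertices of a finite directed graph, and some of them are initial. Each instruction has a finite list of equations $Q(v,s,v')=0$, where $Q$ is an integer polynomial.

A *run* from $v^\circ$ is an infinite path $I_0,I_1,\dots$ from an initial instruction, together with values $v_k,s_k$ in their ranges. We require that $v_0=v^\circ$ and that $Q(v_k,s_k,v_{k+1})=0$ for all equations of $I_k$.

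In the simulating MMS, the modes are partitioned into sequences called *rounds*, each labelled by an instruction. Every round begins with three modes called *check*, *wait* and *read*. Round number $0$ uses its own modes, which are not used later. We write $\tau_k,\omega_k,\rho_k$ for the first three delays of round $k$, and measure the shortfall of its check by
$$\eta_k=2e^{-\tau_k}-1.$$

**Lemma 3.** *For every polynomial program there are a rational $\delta>0$ and a constant $C\ge1$ with the following property. From any rational $v^\circ$ within the ranges, one can compute an MMS as above, with an interior starting point and with numbers of modes and variables independent of $v^\circ$, such that the following hold.*

*(a) Every safe controller with $t_{\min}\ge\delta$, once merged, is a sequence of rounds along an infinite path $I_0,I_1,\dots$ from an initial instruction, and $0\le\eta_k\le1$. Put $\Delta_k=C(\eta_k+\eta_{k+1}+\eta_{k+2})$. There are values $v_k,s_k$ in their ranges, determined by the actions of round $k$, such that*
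$$\|v_0-v^\circ\|\le\Delta_0,\qquad|s_k+3-e^{\rho_k}|\le\Delta_k,\qquad|Q(v_k,s_k,v_{k+1})|\le\Delta_k$$
*for all equations of $I_k$.*

*(b) For every run from $v^\circ$ and every $\omega\in[\delta,2\delta]$, there is a safe sequence of rounds with $\tau_k=\ln2$, $\omega_k=\omega$ and $e^{\rho_k}=3+s_k$. All its delays other than the waits are at least $2\delta$.*

The proof is in the appendix. It is essential that $C$ does not depend on $v^\circ$.

### 5.2 The construction

By Minsky's theorem [7], there is a fixed deterministic two-counter machine $\mathcal K$ with the following property. From a Turing machine one can compute initial counter values on which $\mathcal K$ accepts, rejects or runs forever just as the Turing machine does.

Our program has registers $g_1,g_2\in[0,1]$, $u\in[0,\frac12]$ and $r,y\in[-1,1]$. As is customary for hybrid systems (see, e.g., [5]), $g_i=2^{-j}$ represents the counter value $j$. There is one instruction for each transition of $\mathcal K$, and these are connected as in $\mathcal K$:

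- an increment has the equation $2g_i'=g_i$;
- a decrement, which is allowed only on a positive counter, has $g_i'=2g_i$;
- a successful zero test has $g_i=1$;
- every unchanged counter has $g_i'=g_i$.

A transition into the rejecting state has no successor. A transition into the accepting state is followed by two idle instructions, and then by a *free* instruction that loops and has no equations. Every instruction except the free one also has the equations
$$u'(1+u)=u,\qquad r'=-2ur,\qquad y'=2y+s-r. \tag{3}$$
The recurrence for $y$ follows the scaled tail of a series, in the manner of Bailey and Crandall [3].

Take $\delta$ and $C$ from Lemma 3 for this program. Then fix an odd $n\ge5$ with $n!\ge30000\,C^2$. The vector $v^\circ$ encodes the initial counters and has $u=1/(n+2)$, $r=2/(n+1)$ and $y=0$. Put
$$\theta=n!\sum_{j>n}\frac{(-1)^j}{j!}\in\Big(0,\frac1{n+1}\Big).$$
For the constant input $s=\theta$, the solution of (3) is
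$$\bar u_k=\frac1{n+2+k},\qquad\bar r_k=\frac{2(-2)^k\,n!}{(n+1+k)!},\qquad\bar y_k=\sum_{j\ge k}2^{k-j-1}(\bar r_j-\theta).$$
Here $\bar y_0=0$ because $\sum_j2^{-j-1}\bar r_j=\theta$. All these values lie in their ranges, and $|\bar y_k|\le3/(n+1)\le1/2$.

Define rationals $c\in(0,1)$ and $w\in(0,2/n!)$ by
$$\frac c{1+c}=\sum_{j=0}^n\frac{(-1)^j}{j!}-\frac2{n!},\qquad w=\frac{1+c}{n!}.$$
They satisfy
$$(1+c)/e-c=w(2+\theta). \tag{4}$$
To the MMS of Lemma 3 we add one more variable, the *sensor*. It starts at $1/2$ and has the following dynamics.

| Mode | check of round 0 | later checks | wait | read | other |
|---|---|---|---|---|---|
| Target | $3/2$ | $2$ | $-c$ | $-w$ | $0$ |
| Rate | $1$ | $1$ | $1/\delta$ | $1$ | $1$ |

### 5.3 Correctness

Fix a merged safe controller with $t_{\min}\ge\delta$, and the values given by Lemma 3(a). Put $\chi_k=e^{-1}-e^{-\omega_k/\delta}\ge0$.

**Lemma 4.** *If $h\ge1$ and none of $I_0,\dots,I_{h-1}$ is free, then*
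$$\sum_{k<h}2^{-k}(\eta_k+c\chi_k)\le\frac{2^{-h}}{14C}.$$

*Proof.* Write $\langle z\rangle=\sum_{k<h}2^{-k}z_k$. We bound $\langle\theta-s\rangle$ from below using the sensor, and from above using the range of $y$.

Let $\xi_k\ge0$ be the value of the sensor after the read of round $k$, and put $\xi_{-1}=0$. After the check of round $k$ its value $p$ satisfies
$$0\le p\le1-\eta_k/2+\xi_{k-1}.$$
Indeed, $p=1-\eta_0/2$ in round 0. A later check starts from some $p_0\le\xi_{k-1}$ and ends at $1-\eta_k+p_0e^{-\tau_k}$. By (4), the value after the wait is
$$p'=-c+(p+c)(e^{-1}-\chi_k)\le w(2+\theta)-\eta_k/6-c\chi_k+\xi_{k-1}.$$
The read gives $(w+\xi_k)e^{\rho_k}=p'+w$, so $we^{\rho_k}\le p'+w-\xi_k$. Since $s_k+3\le e^{\rho_k}+\Delta_k$, we obtain
$$w(\theta-s_k+\Delta_k)\ge\eta_k/6+c\chi_k+\xi_k-\xi_{k-1}.$$
The weights $2^{-k}$ decrease, so the terms $\xi_k-\xi_{k-1}$ have a nonnegative weighted sum. Hence
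$$\langle\eta\rangle+6c\langle\chi\rangle\le6w\big(\langle\theta-s\rangle+\langle\Delta\rangle\big). \tag{5}$$

Next, for $k<h$ the equations (3) hold with error at most $\Delta_k$. As $0\le u_k\le1/2$ and $|\bar r_k|\le1$,
$$|u_{k+1}-\bar u_{k+1}|\le|u_k-\bar u_k|+\Delta_k,$$
$$|r_{k+1}-\bar r_{k+1}|\le|r_k-\bar r_k|+2|u_k-\bar u_k|+\Delta_k.$$
For nonnegative sequences, $z_{k+1}\le z_k+z'_k$ implies $\langle z\rangle\le2z_0+\langle z'\rangle$. The initial errors are at most $\Delta_0\le\langle\Delta\rangle$. Therefore $\langle|u-\bar u|\rangle\le3\langle\Delta\rangle$ and $\langle|r-\bar r|\rangle\le9\langle\Delta\rangle$.

Put $d_k=y_k-\bar y_k$. Then
$$\theta-s_k\le2d_k-d_{k+1}+|r_k-\bar r_k|+\Delta_k.$$
The weighted sum of $2d_k-d_{k+1}$ telescopes to $2d_0-2^{1-h}d_h$. Since $d_0\le\Delta_0$ and $d_h\ge-2$,
$$\langle\theta-s\rangle\le12\langle\Delta\rangle+4\cdot2^{-h}. \tag{6}$$

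Finally, $\eta_h,\eta_{h+1}\le1$ gives $\langle\Delta\rangle\le8C(\langle\eta\rangle+2^{-h})$. Together with (5), (6) and the choice of $n$, this yields
$$\langle\eta\rangle+6c\langle\chi\rangle\le648\,Cw\,(\langle\eta\rangle+2^{-h})\le\frac{\langle\eta\rangle+2^{-h}}{20C}.$$
The claim follows because $C\ge1$. ∎

**Lemma 5.** *If $h\ge3$ and none of $I_0,\dots,I_{h-1}$ is free, then $I_0,\dots,I_{h-3}$ are the first transitions of the true computation of $\mathcal K$.*

*Proof.* None of these instructions is idle, since otherwise the free one would occur before round $h$. By Lemma 4,
$$\sum_{j\le h-3}2^{-j}\Delta_j\le7C\sum_{j<h}2^{-j}\eta_j\le2^{-h-1}.$$
Let $k\le h-3$, and suppose that the instructions before $I_k$ are correct. Then $\Delta_k\le1/16$. A correct instruction $I_j$ at most doubles the error in a counter register and adds at most $\Delta_j$. So in round $k$ this error is at most
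$$2^k\Big(\Delta_0+\sum_{j<k}2^{-j-1}\Delta_j\Big)\le2^{k+1}2^{-h-1}\le\tfrac18.$$
A zero test on a positive counter would give $|g_i-1|\ge3/8>\Delta_k$. A decrement of a zero counter would give $g_i'\ge7/4-1/16$, which is outside the range. So $I_k$ is correct. ∎

*Proof of Theorem 6.* We prove the statement with threshold $\delta$. Multiplying all $a_i^m$ and $b_i^m$ by $\delta$ then turns it into threshold 1.

We first construct safe controllers. For $\omega\in[\delta,2\delta]$ put $\chi=e^{-1}-e^{-\omega/\delta}$. Suppose that the program has a run with the constant input $s=\theta-n!\chi$. Under the controller of Lemma 3(b), the sensor rises to 1 in each check. By (4), it falls to $w(2+s)$ in the wait and to 0 in the read, and it then stays at 0 until the next check. So this controller is safe, and $D^*\ge\omega$.

If $\mathcal K$ runs forever, such a run exists for $\omega=\delta$. If $\mathcal K$ accepts, let $h$ be the first free round. The constant input gives $y_k=\bar y_k-(2^k-1)n!\chi$ for $k\le h$. These values and $s$ lie in $[-1,1]$ when $\omega>\delta$ is close enough to $\delta$. From round $h$ on we keep the registers constant. Hence acceptance implies $D^*>\delta$.

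Now suppose that $\mathcal K$ does not accept, and consider any safe controller with $t_{\min}\ge\delta$. By Lemma 5 it never reaches the free instruction. So Lemmas 4 and 5 apply for arbitrarily large $h$. It follows that $\mathcal K$ runs forever and that $\eta_k=\chi_k=0$ for all $k$.

Thus, if $\mathcal K$ rejects, there is no such controller, and $D^*<\delta$ by (F2). If $\mathcal K$ runs forever, every such controller has $\omega_k=\delta$, so $D^*=\delta$. Moreover all $\Delta_k$ vanish, so $u_k=1/(n+2+k)$ takes infinitely many values. Since $u_k$ is determined by the actions of round $k$, the controller is not a lasso. ∎

## 6 Conclusions

For linear-rate MMS in a box, positivity of the optimal dwell time is decidable in polynomial time from every starting point. The optimum can be approximated in polynomial space, and even rough approximation is PSPACE-hard. Comparing it exactly with a positive rational is undecidable.

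We have not tried to minimise the number of variables in Theorem 6, and the exact problem in small dimensions remains open. It would also be interesting to find a substitute for Lemma 1 when the zones exchange heat, since our proof relies on the variables being decoupled.

## References

1. R. Alur, V. Forejt, S. Moarref, A. Trivedi. Safe schedulability of bounded-rate multi-mode systems. HSCC 2013.
2. R. Alur, A. Trivedi, D. Wojtczak. Optimal scheduling for constant-rate multi-mode systems. HSCC 2012.
3. D. H. Bailey, R. E. Crandall. On the random character of fundamental constant expansions. *Experimental Mathematics* 10, 2001.
4. A. Girard, G. Pola, P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Transactions on Automatic Control* 55, 2010.
5. T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.
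6. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.
7. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
8. M. A. A. Mousa, S. Schewe, D. Wojtczak. Optimal control for multi-mode systems with discrete costs. arXiv:1706.09886, 2017.
9. T. X. Nghiem, M. Behl, R. Mangharam, G. J. Pappas. Green scheduling of control systems for peak demand reduction. CDC 2011.
10. P. Nilsson, N. Ozay. Control synthesis for large collections of systems with mode-counting constraints. HSCC 2016.
11. D. Wojtczak. Optimal scheduling for linear-rate multi-mode systems. arXiv:1302.4406, 2013.

## Appendix

### A Proof of Lemma 2

Put $\gamma=\delta/(32T)$. For each mode $m$ add a variable $x_m$, which starts at $\gamma$ if $m$ is initial and at $1-\gamma$ otherwise. In mode $m$ it has target 2 and rate $1/(4T)$. In any other mode $m'$ it has rate $1/(\gamma\delta)$, with target 0 if $(m',m)\in G$ and target 1 otherwise.

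An action in $m'$ of length at least $\delta$ keeps $x_m$ safe and brings it within $e^{-1/\gamma}\le\gamma$ of that target. So on entering $m$ we have $x_m\le\gamma$ if the entry is permitted, and $x_m\ge1-\gamma$ if it is not. In the second case, time $\delta$ in $m$ raises $x_m$ by at least $1-e^{-\delta/(4T)}\ge4\gamma$, which is unsafe. Even from 0, mode $m$ is safe only for time $4T\ln2<3T$. This proves (a).

After a permitted entry, a delay of at most $T$ leaves $x_m\le\gamma+1/2<1$. This proves (b). ∎

### B Proof of Theorem 5

Consider a deterministic machine with a circular tape of $\ell\ge2$ bits. In each step it either gets stuck, or rewrites the current cell, changes state and moves to the next cell. It is PSPACE-hard to decide whether it runs forever from a given configuration. Indeed, it can simulate a linear bounded automaton by marking the head position on the tape, looping on acceptance and getting stuck on rejection.

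Let $0<\delta\le1$ and $\gamma=\delta/32$. For each cell, state and bit $z$ on which the machine has a move, create a mode that *tests* for $z$, followed by a mode that *writes* the new bit. The latter is followed by the test modes of the next cell and the new state. The test modes of the first cell and the initial state are initial. Enforce this order by Lemma 2 with $T=1$.

Each cell has a variable, which starts at distance $\gamma$ from its bit, inside $(0,1)$. Its dynamics are as follows.

- When the cell is written, the target is the new bit and the rate is $1/(\gamma\delta)$.
- When the cell is tested for $z$, the rate is $1/4$. The target is 2 if $z=0$ and $-1$ if $z=1$.
- In all other modes, the target is $1/2$ and the rate is $\gamma/(6\ell)$.

With delays in $[\delta,3]$, a write leaves the variable within $\gamma$ of its bit. The next test, or the first one, comes within time $6\ell$, so the variable is then within $2\gamma$ of its bit. A wrong test moves it outwards by at least $1-e^{-\delta/4}\ge4\gamma$, which is unsafe. A correct test of length 1 moves it inwards by at most $1/2$, which is safe.

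Hence $D^*\ge1$ if the machine runs forever, and $D^*<\delta$ otherwise. For $\delta=2^{-L}$, the size $n$ of the instance is at most $L$ times a polynomial in the size of the machine and its tape. Taking $L$ to be a large enough power of that size gives $L\ge2n^c$. An approximation within a factor $2^{n^c}$ then separates the two cases. ∎

### C Proof of Lemma 3

All constants in this proof, including those in $O(\cdot)$, depend only on the program.

**Step 1: elementary equations.** Fix an instruction. For each coordinate $\xi$ of $(v,s,v')$, with range $[l,l']$, add the equation $(\xi-l)(l'-\xi)=\zeta^2$ with a new unknown $\zeta$. If $\xi$ is in its range, this has a solution $\zeta\in[0,1]$.

Represent each unknown $\xi$, including the $\zeta$'s, by $E=3+\xi$. Call these $E$'s *primary*. Their intended values lie in $[2,4]$. After moving terms and adding 1 to both sides, each equation equates two nonempty sums of *terms*. A term is a product $\kappa\prod_jE_j^{q_j}$ with rational $\kappa>0$ and integer exponents.

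To eliminate a sum $A+B$ of two terms, introduce two unknowns with consecutive indices, and the equations
$$E_j=\gamma A/B,\qquad E_{j+1}=1+\gamma/E_j.$$
Then replace $A+B$ by the term $AE_{j+1}$. Choose the integer $\gamma$ so that $E_j\ge2$ whenever the primary unknowns lie in $[2,4]$. Repeating this leaves only equations of the forms
$$\text{(M)}\quad\prod_jE_j^{q_j}=\kappa,\qquad\qquad\text{(S)}\quad E_{j+1}=1+\gamma/E_j.$$
The intended values of all unknowns are continuous functions of the primary ones and exceed 1. So they lie in a compact subset of $(1,\infty)$.

This reduction is stable. Suppose that all unknowns lie in a fixed compact subset of $(0,\infty)$ and satisfy the equations (M) and (S) with error at most $\epsilon$. The identity
$$AE_{j+1}-(A+B)=A\Big(E_{j+1}-1-\frac\gamma{E_j}\Big)+B\Big(\frac{\gamma A}{BE_j}-1\Big)$$
shows that the original equations hold with error $O(\epsilon)$. In particular $(\xi-l)(l'-\xi)\ge-O(\epsilon)$, so each coordinate is within $O(\epsilon)$ of its range.

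**Step 2: rounds.** For each instruction there are three rounds, to be used when $k=0$, when $k$ is odd, and when $k>0$ is even. A round consists of its check and a *body* with delays $t_1,\dots,t_J$. The first step of the body is the wait, and the last is padding. The other steps carry the unknowns, through $E_j=e^{t_j}$. The read is step 2 and carries $3+s$.

Choose a rational $\delta\in(0,1/4]$ such that all intended delays carrying unknowns are at least $2\delta$. Choose an integer $H$ such that, for every instruction, these delays and a wait of at most $2\delta$ sum to at most $\ln H-1$. Fix an integer $T\ge\ln H$, and enforce the order of the steps and rounds by Lemma 2.

The *local equations* of a round are its equations (M) and (S), together with
$$t_1+\dots+t_J=\ln H. \tag{7}$$
In round 0 we add $t_j=\ln(3+v^\circ_i)$ for the step $j$ carrying each register $v_i$. Take logarithms in each equation (M) and add a large multiple of (7). Every local equation other than (S) then has the form
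$$\text{(L)}\quad\sum_{j\in W}q_jt_j=\ln\kappa,$$
where the *window* $W$ consists of consecutive steps, the $q_j$ are positive integers, and $\kappa>1$ is rational. The window of (S) is $\{j,j+1\}$. The only numbers that depend on $v^\circ$ are some of the $\kappa$'s, and these lie in $[2,4]$.

For each register we also use a *link equation* between rounds $k$ and $k+1$. Its window $W$ runs from the start of the body of round $k$ to the end of round $k+1$. If $t'$ carries $v_i'$ in round $k$ and $t''$ carries $v_i$ in round $k+1$, the equation is
$$2\sum_{j\in W}t_j+t'-t''=\ln(4H^4).$$
It has the form (L). Given (7) in both rounds and $\tau_{k+1}=\ln2$, it says that $t'=t''$.

**Step 3: monitors.** Each equation is watched by a variable, its *monitor*. The task of the monitor lasts from the last check before the window to the first check after it. Between these two checks it behaves as follows.

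- Before the window it has target 0, and after the window it has target 1. Both rates are 1.
- In the window of (L) it has target $\kappa/(\kappa-1)$, and rate $q_j$ in step $j$.
- In the window of (S) it has rate 1, with target 1 in step $j$ and target $1+1/\gamma$ in step $j+1$.

In the check that ends its task, the monitor has target $-1$ and rate 1. It then starts its next task. All monitors start at $1/2$, and have target $-1/2$ and rate 1 in the check of round 0.

By repeating equations, we give all rounds equally many local equations, so that one group of monitors serves them all. Two further groups watch the links for even and for odd $k$. The odd group watches (7) during round 0. The rate and target of each monitor are thus determined by the current mode.

**Proof of (b).** Use the intended delays, checks of length $\ln2$ and waits of length $\omega$, and choose the padding to satisfy (7). All delays lie in $[\delta,T]$, and all but the waits are at least $2\delta$. All equations hold exactly. Hence each monitor rises from 0 to 1 in its window, stays at 1, and returns to 0 in the next check. The first check takes it from $1/2$ to 0. With Lemma 2(b), this proves safety.

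**Proof of (a).** By Lemma 2(a), the controller is an infinite sequence of rounds in the prescribed order, with delays in $[\delta,3T]$.

The first check leaves every monitor at $\eta_0/2$. A later check takes a monitor whose task ends there from $1-z$ to $\eta_k-ze^{-\tau_k}$, where $z\ge0$. Safety therefore gives $\eta_k\ge0$ and $z\le2\eta_k$, and the monitor leaves the check at a value of at most $\eta_k$. Also $\eta_k\le1$, since $\tau_k>0$.

Consider a task between the checks of rounds $k$ and $k'$. Let the monitor have value $x$ at the start of the window and $1-x'$ at its end. Then $0\le x\le\eta_k$. Since the time from the end of the window to the next check is bounded, $0\le x'=O(\eta_{k'})$. Solving the dynamics in the window of (L) gives
$$\sum_{j\in W}q_jt_j-\ln\kappa=\ln\Big(1-\frac{\kappa-1}\kappa x\Big)-\ln\big(1+(\kappa-1)x'\big),$$
which is at most $(\kappa-1)(x+x')$ in absolute value. In the window of (S) it gives
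$$E_{j+1}-1-\gamma/E_j=-\gamma x'E_{j+1}-\gamma x/E_j.$$
So the equation holds with error $O(\eta_k+\eta_{k'})$, uniformly in $v^\circ$.

Subtracting the multiples of (7) and exponentiating, we see that the equations (M) and (S) of round $k$ hold with error $O(\eta_k+\eta_{k+1})$. By Step 1, the values of $v,s,v'$ carried by round $k$ satisfy the equations of $I_k$ and their range constraints with an error of the same order. In round 0 the same bound holds for $v-v^\circ$.

Since $|\tau_{k+1}-\ln2|=\ln(1+\eta_{k+1})\le\eta_{k+1}$, the link equations show that $v'$ in round $k$ differs from $v$ in round $k+1$ by $O(\eta_k+\eta_{k+1}+\eta_{k+2})$.

Define $v_k$ and $s_k$ by projecting the values of $v$ and $s$ carried by round $k$ onto their ranges. Polynomials are Lipschitz on bounded sets, so all the inequalities in (a) hold for a large enough constant $C$. ∎
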